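# THE NUMBER OF OBJECTIVES, GENERALIZED SADDLE-POINTS AND THE TOPOLOGY OF SMOOTH CONE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study nonconvex vector problems with $\ell$ objectives of class $C^2$ and a $C^{1,1}$ constraint $g(x)\in D$. Here $D$ is any closed convex cone in $\mathbb R^m$, and the feasible set lies in the interior of a compact convex subset of $\mathbb R^n$. We ask when Benson properly efficient solutions are generalized saddle-points, with one multiplier for all normalized objectives. The answer is governed by an index that counts the directions of negative curvature of the constraint violation. First, the sublevel sets of the Lagrangian, up to a natural level, are $k$-connected relative to their feasible parts if and only if the index is at least $\ell+k$. One objective is thus worth exactly one dimension of homotopy. Second, a tangential form of the index characterizes the local saddle-point criterion, together with inner semicontinuity of the feasible set, for all small right-hand sides. Third, the corresponding global criterion is equivalent to Lipschitz dependence of the upper images on the right-hand side, and the index decides it up to one objective. Either criterion forces the low homotopy groups of the feasible set to be stable. Neither Robinson's constraint qualification nor a linear error bound is assumed.

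**Key words:** *Benson proper efficiency, image regularity condition, generalized saddle-point, Morse index, homotopy groups.*

**Mathematics Subject Classification:** *90C26, 90C29, 90C31, 58E05*

## 1 Introduction

Proper efficiency in the sense of Benson [5] and Henig [19] excludes solutions with unbounded trade-offs. For constrained problems, one would like to recognize these solutions as saddle-points of a Lagrangian. Chen and Rong [8] did so under generalized convexity and a Slater condition. For nonconvex problems, Gasimov [12] and Kasimbeyli [20] replaced linear scalarization by conic scalarization.

Li, Li, You and Chen [21] treated general cone constraints by image space analysis. They proved that a generalized saddle-point implies the image regularity condition, which implies Benson proper efficiency. They also showed that the last implication cannot be reversed. It is therefore natural to ask which constraint systems close the circle.

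For one objective, image regularity amounts to calmness and to exact penalization; see [7, 9] and the recent work of Peng, Kasimbeyli, Flores-Bazán and Yao [22]. These equivalent properties involve the objective and its optimal value. The standard hypotheses on the constraints alone are Robinson's constraint qualification [23], which is tied to bounded multipliers [13], and the weaker linear error bound. Gfrerer and Mordukhovich [16] characterized uniform error bounds for parametric systems through solvability, subregularity and a first-order bound on multipliers. Neither hypothesis depends on the number of objectives.

We show that, for smooth data, this number is decisive. Let $r(x)=d(g(x),D)$ be the constraint violation. Our condition $(I_q)$ asks that, at slightly infeasible points, either $\nabla r$ is not small or $r$ has $q$ directions of uniformly negative curvature. For $q>n$ this is the linear error bound, and for smaller $q$ it allows singular feasible sets. The results below hold under the standing assumptions of Section 2, with multipliers that are uniform over objectives normalized in $C^2$.

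First, Theorem 3.4 shows that $(I_{\ell+k})$ holds exactly when, for $\ell$ objectives, every disc of dimension at most $k$ with feasible boundary can be deformed into the feasible set within a sublevel set of the Lagrangian. Thus the property depends only on $\ell+k$. For $k=0$ it implies that Benson proper efficiency, image regularity and the saddle-point criterion coincide.

Next, we perturb the right-hand side and keep $g$ fixed. Theorem 4.1 gives a necessary and sufficient condition for the local saddle-point criterion to hold together with inner semicontinuity of the feasible set. Theorem 4.2 identifies the global criterion with Lipschitz stability of the upper images. For the global criterion, our necessary condition and our sufficient condition differ by at most one objective.

Finally, Corollary 4.3 shows that the property in Theorem 4.1 forces the homotopy groups of the feasible set to be stable in degrees at most $\ell-2$. The classical theorem of Guddat, Jongen and Rückmann [17] relates full topological stability to the Mangasarian–Fromovitz condition. Our result is a graded counterpart that applies where this condition fails.

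Several ingredients have earlier sources. Index conditions at abnormal points go back to Agrachev and Sarychev [2] and Arutyunov [4]. Agrachev and Lee [1] used them to obtain Lipschitz regularity of a scalar optimal cost. Those conditions compare an index with the corank of the constraints, and Example 4.2 shows that ours can hold when the corank is much larger. Condition $(I_1)$ is a form of the strict saddle property [14]. The idea of including local minimizers in the notion of exactness is found in Di Pillo and Grippo [10]. Deducing connectivity from a bound on Morse indices is the method of Andreotti and Frankel [3]. What we believe to be new is the equivalence between the number of objectives, the index and the degree of connectivity, and the resulting saddle-point theorems.

Section 2 introduces the Lagrangian and the index conditions. Section 3 treats a fixed constraint system, and Section 4 treats perturbations of the right-hand side.

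## 2 Preliminaries

Vector norms are Euclidean. Let $C\subset\mathbb R^\ell$ be a closed convex pointed cone with nonempty interior. Let $C^*$ be its dual cone and $C^\sharp=\operatorname{int}C^*$. Let $D\subset\mathbb R^m$ be any closed convex cone, and let $X\subset\mathbb R^n$ be compact and convex. The map $g:\mathbb R^n\to\mathbb R^m$ has a locally Lipschitz derivative, and $f:\mathbb R^n\to\mathbb R^\ell$ is of class $C^2$. For $b\in\mathbb R^m$, consider

$$(P_b)\qquad \min{}_C\ f(x)\quad\text{s.t.}\quad g(x)-b\in D,\ \ x\in X .$$

Put $r_b(x)=d(g(x)-b,D)$ and $S_b=\{x\in X:r_b(x)=0\}$. We omit the subscript when $b=0$. Throughout, we assume that
$$\emptyset\ne S\subset\operatorname{int}X .$$
All sublevel sets are taken in $X$.

**Definition 2.1** ([5, 21]). A point $\bar x\in S$ is a *Benson properly efficient solution* of $(P)$ if $\operatorname{cl\,cone}(f(\bar x)-f(S)-C)\cap C=\{0\}$. It satisfies the *image regularity condition* if
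$$\operatorname{cl\,cone}(\mathcal E_{\bar x})\cap\big((C\setminus\{0\})\times\{0\}\big)=\emptyset,$$
where $\mathcal E_{\bar x}=\{(f(\bar x)-f(x),g(x)):x\in X\}-C\times D$. The local notions are obtained by restricting $x$ to a neighborhood of $\bar x$.

Fix $e\in\operatorname{int}C$. Let $\Theta_0=\{\theta\in C^*:\langle\theta,e\rangle=1\}$, and fix $\mu\in\Theta_0\cap C^\sharp$. A nonempty compact convex set $\Theta\subset\Theta_0\cap C^\sharp$ is called *admissible*. Its support function
$$\varphi_\Theta(y)=\max_{\theta\in\Theta}\langle\theta,y\rangle$$
is a scalarizing function of the type of [15]. It is sublinear, $C$-increasing and negative on $-C\setminus\{0\}$. It also satisfies $\varphi_\Theta(y+se)=\varphi_\Theta(y)+s$. For a reference point $p\in\mathbb R^\ell$, set
$$h(x)=\varphi_\Theta(f(x)-p),\qquad L_b(x,\beta)=h(x)+\beta r_b(x)\quad(\beta\ge0).\tag{2.1}$$
This Lagrangian comes from the separation function $\min_{\theta\in\Theta}\langle\theta,u\rangle-\beta d(v,D)$, which belongs to the class (3.6) of [21].

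A pair $(\bar x,\beta)\in X\times\mathbb R_+$ is a *saddle-point* if
$$L_b(\bar x,\beta')\le L_b(\bar x,\beta)\le L_b(x,\beta)\quad\text{for all }x\in X,\ \beta'\ge0.$$
Equivalently, $\bar x\in S_b$ and $\bar x$ minimizes $L_b(\cdot,\beta)$ on $X$. If $\bar x\in S_b$ is a local minimizer of $L_b(\cdot,\beta)$, we speak of a *local saddle-point*.

The next lemma is essentially known [15, 19, 21]. It applies equally to $(P_b)$ and to local solutions.

**Lemma 2.2.** *A point $\bar x\in S$ is Benson properly efficient if and only if it minimizes $h$ on $S$ for some admissible $\Theta$ and some $p$. One may take $p=f(\bar x)$. Every saddle-point satisfies the image regularity condition.*

*Proof.* If $\bar x$ minimizes $h$ on $S$, sublinearity gives $\varphi_\Theta(f(x)-f(\bar x))\ge0$ on $S$. Hence $\varphi_\Theta(-u)\ge0$ on $\operatorname{cl\,cone}(f(\bar x)-f(S)-C)$, and this cone misses $C\setminus\{0\}$. In the same way, a saddle-point gives $\varphi_\Theta(-u)+\beta d(v,D)\ge0$ on $\operatorname{cl\,cone}(\mathcal E_{\bar x})$, which implies image regularity.

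Conversely, take $p=f(\bar x)$ and the admissible sets $\Theta_j=(1-1/j)\Theta_0+\mu/j$, $j\ge1$. Suppose that $\bar x$ is a minimizer for none of them. Then there are unit vectors $u_j\in\operatorname{cone}(f(\bar x)-f(S))$ with $\langle\theta,u_j\rangle>0$ on $\Theta_j$. Every cluster point of $(u_j)$ lies in $C\setminus\{0\}$, so $\bar x$ is not Benson properly efficient. □

Let $\mathcal F$ be the set of $C^2$ maps $f$ such that
$$|\nabla\langle\theta,f\rangle|\le1\quad\text{and}\quad\|\nabla^2\langle\theta,f\rangle\|\le1\quad\text{on }X,\text{ for all }\theta\in\Theta_0.$$
Every $C^2$ objective is a positive multiple of a member of $\mathcal F$. Let $\mathcal G$ be the set of functions $h$ in (2.1) with $f\in\mathcal F$, $\Theta$ admissible and $p$ arbitrary. These functions are $1$-Lipschitz on $X$.

**Lemma 2.3.** (i) *Every $h\in\mathcal G$ is a uniform limit on $X$ of $C^2$ functions $\tilde h$ with the following property. At each $x\in X$, $|\nabla\tilde h(x)|\le1$, and $\nabla^2\tilde h(x)(w,w)\le|w|^2$ on a subspace of codimension at most $\ell-1$.*

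(ii) *There is $\gamma>0$ with the following property. Let $x_0\in X$, $|a|\le\gamma$ and $0\le\alpha\le\gamma$, and let $A$ be an orthogonal projection of rank at most $\ell-1$. Then*
$$h(x_0+w)=\langle a,w\rangle+\gamma|Aw|+\alpha|w|^2$$
*defines a member of $\mathcal G$.*

*Proof.* (i) Let $\tilde\varphi$ be a mollification of $\varphi_\Theta$, and put $\tilde h=\tilde\varphi(f-p)$. We have $\nabla\tilde\varphi\in\Theta$, and therefore $\nabla^2\tilde\varphi\,e=0$. The chain rule gives the assertion on the subspace $\{w:f'(x)w\in\mathbb Re\}$.

(ii) For small $\delta>0$, the set $\Theta_*=\{\mu+\delta y:y\perp e,\ |y|\le1\}$ is admissible. Its support function is $\langle\mu,y\rangle+\delta|Py|$, where $P$ is the orthogonal projection onto $e^\perp$. Since $P$ maps $\mu^\perp$ isomorphically onto $e^\perp$, there is a linear map $T:\mathbb R^{\ell-1}\to\mu^\perp$ with
$$\varphi_{\Theta_*}(se+Tz)=s+|z|.\tag{2.2}$$
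Identify the range of $A$ isometrically with a subspace of $\mathbb R^{\ell-1}$. Take $p=0$ and
$$f(x_0+w)=(\langle a,w\rangle+\alpha|w|^2)e+\gamma TAw.$$
The first two derivatives of $f$ on $X$ are bounded by a fixed multiple of $\gamma$, so $f\in\mathcal F$ for small $\gamma$. □

We turn to the constraint violation. We have
$$r_b(x)=\max\{\langle\nu,g(x)-b\rangle:\nu\in-D^*,\ |\nu|\le1\}.$$
Hence there is $\Lambda>0$, independent of $b$, such that
$$r_b+\Lambda|\cdot|^2\ \text{ is convex on }X.\tag{2.3}$$
Where $r_b>0$, the function $r_b$ has the locally Lipschitz gradient $g'(x)^T\nu$. Here $\nu$ is the unit vector pointing from the projection of $g(x)-b$ on $D$ to $g(x)-b$.

Let $R_b$ be the set of $x\in\operatorname{int}X$ with $r_b(x)>0$ at which $\nabla r_b$ is differentiable. It contains almost every infeasible point. At its points, $\nabla^2r_b$ is symmetric and the second-order Taylor expansion holds.

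**Definition 2.4.** Let $q\ge0$ be an integer. The *uniform index condition* $(U_q)$ holds if there are $c,t_0>0$ with the following property. Whenever
$$|b|<t_0,\qquad x\in R_b,\qquad r_b(x)<t_0,\qquad|\nabla r_b(x)|<c,\tag{2.4}$$
there is a $q$-dimensional subspace $E\subset\mathbb R^n$ such that
$$\nabla^2r_b(x)(w,w)\le-c|w|^2\quad\text{for all }w\in E.$$
The *index condition* $(I_q)$ requires this only for $b=0$. The *tangential index condition* $(T_q)$ is $(U_q)$ with the additional requirement $E\perp\nabla r_b(x)$.

Clearly
$$(U_{q+1})\Rightarrow(T_q)\Rightarrow(U_q)\Rightarrow(I_q).$$
The constants $c$ and $t_0$ may be decreased. We always take $t_0$ so small that $\{r_b<t_0\}\subset\operatorname{int}X$ for $|b|<t_0$.

If no subspace $E$ exists at a point, the spectral theorem gives a subspace of codimension at most $q-1$ on which $\nabla^2r_b(x)(w,w)\ge-c|w|^2$. In the tangential case, this subspace and its codimension are taken within $\nabla r_b(x)^\perp$.

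**Remark 2.5.** For $q>n$, the conditions say that $|\nabla r_b|\ge c$ at slightly infeasible points. Then $(U_q)$ and $(T_q)$ amount to Robinson's constraint qualification on $S$, and $(I_q)$ amounts to an error bound $d(x,S)\le\kappa r(x)$. Indeed, the gradient bound forces every minimizer of $r+\frac c2|\cdot-x|$ to be feasible when $r(x)<t_0$. Conversely, the error bound and (2.3) give $|\nabla r(x)|\ge1/\kappa-\Lambda\kappa r(x)$.

We shall use the following consequence of Rademacher's theorem and the area formula.

**Lemma 2.6** ([11, Chapter 3]). *Let $\Phi$ be a locally Lipschitz map from an open subset of $\mathbb R^N$ to $\mathbb R^N$, and let $N_0$ be a null set. For almost every $y$, the fiber $\Phi^{-1}(y)$ misses $N_0$, and $\Phi$ is differentiable with nonzero Jacobian at each point of this fiber.*

Let $\mathbb B^i$ be the closed unit ball of $\mathbb R^i$, with $\partial\mathbb B^0=\emptyset$. A pair $(V,V')$ of spaces is *$k$-connected* if, for $0\le i\le k$, every continuous map $(\mathbb B^i,\partial\mathbb B^i)\to(V,V')$ is homotopic, relative to the boundary, to a map into $V'$. We use three standard facts [18, Section 4.1].

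- In this definition, a homotopy through maps of pairs suffices.
- If the pair is $k$-connected, every map from a finite complex of dimension at most $k$ into $V$ can be deformed into $V'$.
- If the pair is $k$-connected, the inclusion $V'\subset V$ induces bijections on $\pi_i$ for $i<k$.

## 3 Exactness of the Generalized Lagrangian

**Definition 3.1.** Let $k\ge0$ and $\beta>0$. The Lagrangian is *$k$-exact with multiplier $\beta$* if, for every $h\in\mathcal G$ and every $a\le1+\max_Xh$, the pair
$$\big(\{x\in X:L(x,\beta)<a\},\ \{x\in S:h(x)<a\}\big)$$
is $k$-connected.

Thus $0$-exactness says that each component of such a sublevel set contains a feasible point. In addition, $1$-exactness says that a path in the sublevel set joining two feasible points can be deformed there into a feasible path. For large $\beta$, the bound on $a$ confines these sets to a neighborhood of $S$.

We need two deformation lemmas. Neither uses the assumption $S\neq\emptyset$.

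**Lemma 3.2.** *Assume $(I_q)$ with constants $c,t_0$, and let $0\le k\le q-1$. Let $\rho\in C^2(\mathbb R^n)$ and $t>0$, and put $V(s)=\{x\in X:r(x)<s\rho(x)\}$. Suppose that, at every point of $\operatorname{cl}V(t)$,*

(a) *$r<t_0$ and $t|\nabla\rho|<c$;*

(b) *$t\nabla^2\rho+cI$ is positive definite on a subspace of codimension at most $q-k-1$.*

*Then $(V(t),V(t'))$ is $k$-connected for every $t'\in(0,t)$.*

*Proof.* Let $\sigma:(\mathbb B^i,\partial\mathbb B^i)\to(V(t),V(t'))$ with $i\le k$. Choose $\eta>0$ so that $\rho_1=\rho-\eta$ satisfies $r<t\rho_1$ on $\sigma(\mathbb B^i)$ and $r<t'\rho_1$ on $\sigma(\partial\mathbb B^i)$.

*Step 1: a generic quotient.* Let $O=\{x\in\operatorname{int}X:r(x)>0\}$. On $O\times\mathbb R$, define the locally Lipschitz map
$$\Phi(x,s)=\big(\nabla r-s\nabla\rho,\ \ r-s\rho_1-\langle\nabla r-s\nabla\rho,x\rangle\big)\in\mathbb R^n\times\mathbb R.$$
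For $x\in R_0$, its two components satisfy $d\Phi_2=-\rho_1\,ds-\langle x,d\Phi_1\rangle$. Its Jacobian is therefore
$$-\rho_1\det(\nabla^2r-s\nabla^2\rho).\tag{3.1}$$

Apply Lemma 2.6, with $N_0$ the set of $(x,s)$ such that $x\notin R_0$ or $s\in\{0,t',t\}$. Among the values it provides, choose $(\zeta,\varepsilon)$ so that $\lambda(x)=\varepsilon+\langle\zeta,x\rangle$ satisfies
$$0<\lambda<t'\eta\ \text{ on }X,\qquad|\zeta|+t|\nabla\rho|<c\ \text{ on }\operatorname{cl}V(t).$$
These requirements define a nonempty open set of values. Put
$$\psi=\frac{r-\lambda}{\rho_1}\ \text{ on }\{x\in X:\rho_1(x)>0\},\qquad W(s)=\{\psi<s\}.$$
Then $W(t)\subset V(t)$ and $W(t')\subset V(t')$, and $\sigma$ is a map into the pair of open sets $(W(t),W(t'))$.

Consider the compact set
$$\Gamma=\{(x,s)\in X\times[0,t]:\rho_1(x)\ge0,\ r(x)-\lambda(x)=s\rho_1(x)\}.$$
Its points satisfy $x\in O\cap V(t)$. The zero set $Z$ of $\nabla r-\zeta-s\nabla\rho$ on $\Gamma$ equals $\Gamma\cap\Phi^{-1}(\zeta,\varepsilon)$. Its points are isolated, so $Z$ is finite. By (3.1), $\rho_1>0$ on $Z$.

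Since $\rho_1\nabla\psi=\nabla r-\zeta-\psi\nabla\rho$, the set $Z$ corresponds to the critical points of $\psi$ in $\{0\le\psi\le t\}$. Compactness of $\Gamma$ gives the following fact:
$$\begin{gathered}\rho_1|\nabla\psi|\text{ is bounded on }\{0\le\psi\le t\},\text{ and is bounded away from }0\\ \text{there outside any neighborhood of the critical points.}\end{gathered}\tag{3.2}$$

*Step 2: the critical points.* Let $(z,s)\in Z$. Then $z\in R_0$, $r(z)<t_0$ and $|\nabla r(z)|<c$, so $(I_q)$ applies. The gradient of $\psi$ is differentiable at $z$, with nonsingular derivative
$$H=(\nabla^2r(z)-s\nabla^2\rho(z))/\rho_1(z).$$
This form is negative definite on the intersection of the subspace given by $(I_q)$ with the subspace in (b). Hence $H$ has at least $k+1$ negative eigenvalues.

Write $\psi(z+w)=\psi(z)+\frac12H(w,w)+\omega(w)$, where $\omega=o(|w|^2)$ and $\nabla\omega=o(|w|)$. Let $\chi$ be a smooth compactly supported function equal to $1$ near $0$. Replace $\omega(w)$ by $(1-\chi(w/\delta))\omega(w)$. For small $\delta$, the gradient of the new remainder has norm less than $|Hw|/2$ for $w\neq0$ in the modified region. So no new critical point appears.

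Since $s\notin\{0,t',t\}$, the sublevel sets at these three levels do not change, and (3.2) remains true. We may thus assume that $\psi$ is exactly quadratic near each of these critical points.

*Step 3: the flow.* On $W(t)$, consider the vector field equal to $-\psi\rho_1^2\nabla\psi$ where $\psi\ge0$ and to $0$ elsewhere. It is locally Lipschitz, and its norm is at most a constant times $\rho_1$. Along a trajectory, $\psi$ does not increase and $\rho_1$ decays at most exponentially. The flow therefore exists for all positive times and preserves $W(t)$ and $W(t')$.

Let $B$ be the set of points whose trajectories never enter $W(t')$. Along such a trajectory, $\psi$ decreases at a rate of at least $t'(\rho_1|\nabla\psi|)^2$. By (3.2), the trajectory spends only finite time outside any neighborhood of the finite critical set. Its speed is bounded, so it converges to a critical point $z$.

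Near $z$, the field is a positive multiple of $-Hw$. The trajectory thus eventually lies in $z+E_+$, where $E_+$ is the positive eigenspace of $H$ and $\dim E_+\le n-k-1$. The flow maps are locally bi-Lipschitz. Hence $B$ is either empty or covered by countably many Lipschitz images of subsets of $\mathbb R^{n-k-1}$.

Approximate $\sigma$ by a Lipschitz map $\sigma_1$. Since $i\le k$, the set of differences $B-\sigma_1(\mathbb B^i)$ is null. Some arbitrarily small translate of $\sigma_1$ therefore misses $B$, and it is homotopic to $\sigma$ as a map of pairs. By compactness, the flow carries it into $W(t')$ in finite time. □

Lemma 3.2 reaches small neighborhoods of $S$. The next lemma reaches $S$ itself, however singular this set may be.

**Lemma 3.3.** *Assume $(I_q)$ with $q\ge1$. There are $K,\tau_0>0$, depending only on $c,t_0,\Lambda$ and $q$, with the following property. Let $i\le q-1$ and $0<\tau\le\tau_0$. Let $\sigma:(\mathbb B^i,\partial\mathbb B^i)\to(X,S)$ be continuous with $r\circ\sigma\le\tau$. Then there is a continuous map $\hat\sigma:\mathbb B^i\to S$ such that $\hat\sigma=\sigma$ on $\partial\mathbb B^i$ and $|\hat\sigma-\sigma|\le K\sqrt\tau$.*

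*Proof.* It suffices to construct $\sigma':\mathbb B^i\to X$, equal to $\sigma$ on the boundary, with
$$r\circ\sigma'\le\tau/4,\qquad|\sigma'-\sigma|\le\tfrac12K\sqrt\tau.$$
The iterates of this construction converge uniformly to the required map.

Triangulate $\mathbb B^i$ so that the image of each simplex has diameter at most $\sqrt\tau$. Put $\sigma'=\sigma$ on $\partial\mathbb B^i$. Let $t=c/4$, $\varepsilon_j=4^{j-1-i}\tau$ and $K_{-1}=0$. We define $\sigma'$ successively on the $j$-skeleta, $j=0,\dots,i$, so that
$$r\circ\sigma'\le\varepsilon_j,\qquad|\sigma'-\sigma|\le K_j\sqrt\tau\qquad\text{on the $j$-skeleton.}$$

Let $\Delta$ be a $j$-simplex not contained in the boundary, and let $x_0$ be the $\sigma$-image of one of its vertices. Extend $\sigma'|_{\partial\Delta}$ over $\Delta$ by joining its values to $x_0$ with segments. For $j=0$, take the point $x_0$. This extension stays within distance $(K_{j-1}+1)\sqrt\tau$ of $x_0$. By (2.3), it satisfies $r\le(1+\Lambda(K_{j-1}+1)^2)\tau$.

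Choose $N_j\ge2(K_{j-1}+1)$ with $tN_j^2/2\ge1+\Lambda(K_{j-1}+1)^2$. Put
$$\rho(x)=N_j^2\tau-|x-x_0|^2,\qquad t'=\varepsilon_j/(N_j^2\tau)<t.$$
On the extension we have $\rho\ge\frac34N_j^2\tau$, so it maps $(\Delta,\partial\Delta)$ into $(V(t),V(t'))$. Hypothesis (a) of Lemma 3.2 holds if $\tau_0$ is small. Hypothesis (b) holds on the whole space, because $t\nabla^2\rho=-\frac c2I$.

That lemma, with $k=q-1$, gives an extension of $\sigma'|_{\partial\Delta}$ with values in $V(t')$. There, $r<\varepsilon_j$ and $|x-x_0|<N_j\sqrt\tau$. We may therefore take $K_j=N_j+1$, and finally $K=2K_{q-1}$. □

**Theorem 3.4.** *For any number $\ell\ge1$ of objectives and any $k\ge0$, the following statements are equivalent.*

(i) *The index condition $(I_{\ell+k})$ holds.*

(ii) *The Lagrangian is $k$-exact with every sufficiently large multiplier.*

(iii) *The Lagrangian is $k$-exact with some multiplier.*

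*In* (ii), *every $\beta>\max\{1/c,(1+\operatorname{diam}X)/t_0\}$ works.*

*Proof.* (i)⇒(ii). Fix such a $\beta$, a function $h\in\mathcal G$ and a level $a\le1+\max_Xh$. Write $L=L(\cdot,\beta)$. Let $\sigma:\mathbb B^i\to\{L<a\}$, $i\le k$, map the boundary into $S$. Choose $\eta>0$ with $L\circ\sigma<a-3\eta$, and choose $\tilde h$ as in Lemma 2.3(i) with $|\tilde h-h|\le\eta$.

We apply Lemma 3.2 with $q=\ell+k$, $t=1/\beta$ and $\rho=a-2\eta-\tilde h$. On $\operatorname{cl}V(t)$ we have
$$\beta r\le a-h\le1+\operatorname{diam}X.$$
Together with $t<c$ and Lemma 2.3(i), this gives (a) and (b). Moreover,
$$\sigma(\mathbb B^i)\subset V(t)\subset\{L<a-\eta\},$$
and $\sigma(\partial\mathbb B^i)\subset V(t')$ for every $t'>0$.

So, for every $\tau>0$, the map $\sigma$ is homotopic in $\{L<a-\eta\}$, relative to the boundary, to a map $\sigma_1$ with $r\circ\sigma_1\le\tau$. Lemma 3.3 provides a map into $S$ with the same boundary values, within $K\sqrt\tau$ of $\sigma_1$. Since $L$ is Lipschitz on $X$, the linear homotopy between these two maps stays in $\{L<a\}$ when $\tau$ is small.

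(ii)⇒(iii) is clear.

(iii)⇒(i). Let $\beta$ be as in (iii), and suppose that $(I_{\ell+k})$ fails. Then there is $x_0\in R_0$ such that
$$r(x_0)<1/\beta,\qquad|\nabla r(x_0)|<\gamma/\beta,$$
and $\nabla^2r(x_0)$ has at most $\ell+k-1$ eigenvalues that are $\le-\gamma/\beta$. Choose $\alpha\in(\gamma/2,\gamma]$ so that $H=2\alpha I+\beta\nabla^2r(x_0)$ is nonsingular. It has at most $\ell+k-1$ negative eigenvalues.

Use eigenvectors of $H$ to split $\mathbb R^n=E_0\oplus E_-\oplus E_+$, where $E_+$ is the positive eigenspace, $\dim E_0\le\ell-1$, and $i:=\dim E_-\le k$. Write $w=w_0+w_-+w_+$ accordingly. By Lemma 2.3(ii),
$$h(x_0+w)=-\beta\langle\nabla r(x_0),w\rangle+\gamma|w_0|+\alpha|w|^2$$
belongs to $\mathcal G$. With $a_0=L(x_0)=\beta r(x_0)<1$, we have
$$L(x_0+w)-a_0=\gamma|w_0|+\tfrac12H(w,w)+o(|w|^2).$$
Hence there are $c_1,c_2>0$ such that, for small $w$,
$$L(x_0+w)-a_0\ge c_1|w_0+w_+|^2-c_2|w_-|^2.\tag{3.3}$$
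Also $L(x_0+w)<a_0$ for small nonzero $w\in E_-$.

Take a small box
$$Q=\{x_0+w:|w_-|\le\delta_1,\ |w_0+w_+|\le\delta_2\}\subset\operatorname{int}X\setminus S$$
with $c_2\delta_1^2\le c_1\delta_2^2/2$. Choose $a\le1$ with $a_0<a<a_0+c_1\delta_2^2/2$. Both levels $a_0$ and $a$ are allowed in Definition 3.1, since $h(x_0)=0$. By (3.3), the set $\{L<a\}$ meets $\partial Q$ only where $|w_-|=\delta_1$. If $i=0$, the component of $x_0$ in $\{L<a\}$ misses $S$, contrary to (iii).

Let $i\ge1$. Let $\Sigma$ be the $i$-sphere obtained from the disc $\{|w_-|\le\delta_1\}$ by collapsing its boundary to a point $*$. Define $\Pi:\{L<a\}\to\Sigma$ by $\Pi(x_0+w)=w_-$ on $Q$ and $\Pi=*$ elsewhere. This map is continuous and sends feasible points to $*$. By (3.3), it does not take the value $0$ on $\{L<a_0\}$.

The disc $w_-\mapsto x_0+w_-$ lies in $\{L<a\}$, and its boundary lies in $\{L<a_0\}$. By $k$-exactness at the level $a_0$, this boundary can be deformed into $S$ within $\{L<a_0\}$. Attaching the deformation as a collar gives a map $\sigma:\mathbb B^i\to\{L<a\}$ with feasible boundary.

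Under $\Pi\circ\sigma$, the point $0$ has exactly one preimage, and the map is a homeomorphism near it. So $\Pi\circ\sigma$ has degree $\pm1$. But $k$-exactness at the level $a$ makes it homotopic, relative to the boundary, to the constant map $*$. This is a contradiction. □

In particular, the constraints give $0$-exactness for $\ell$ objectives if and only if they give $(\ell-1)$-exactness for one objective. The ordering cone enters only through its dimension.

**Corollary 3.5.** *Assume $(I_\ell)$, and let $f$ be any $C^2$ map into $\mathbb R^\ell$. For $\bar x\in S$, the following statements are equivalent.*

(i) *$\bar x$ is a Benson properly efficient solution of $(P)$.*

(ii) *$(\bar x,\beta)$ is a saddle-point for $p=f(\bar x)$, some admissible $\Theta$ and some $\beta$.*

(iii) *The image regularity condition holds at $\bar x$.*

*Proof.* Assume (i), and scale $f$ so that $f\in\mathcal F$. By Lemma 2.2, $\bar x$ minimizes some $h\in\mathcal G$ on $S$. For large $\beta$, apply $0$-exactness at the level $a=h(\bar x)$. The set $\{L(\cdot,\beta)<a\}$ has no feasible point, so it is empty. This proves (ii). Lemma 2.2 gives (ii)⇒(iii). Finally, $(f(\bar x)-f(S)-C)\times\{0\}\subset\mathcal E_{\bar x}$ gives (iii)⇒(i). □

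The bound on the number of objectives in Corollary 3.5 cannot be improved.

**Example 3.1.** Let $x=(x',x'')\in\mathbb R^q\times\mathbb R^{n-q}$ with $1\le q<n$. Let $X$ be the ball of radius $2$, let $D=\mathbb R^2_+$, and let
$$g(x)=(|x'|^2-|x''|^2,\ 1-|x|^2).$$
At infeasible points near $0$ we have $r=|x''|^2-|x'|^2$, so there is no linear error bound. At every nonzero feasible point, the active gradients are linearly independent. Hence $(I_q)$ holds, and Corollary 3.5 applies whenever $\ell\le q$.

For $\ell=q+1$, take $f(x)=-x_ne+Tx'$ with $T$ as in (2.2). Then $\varphi_{\Theta_*}(f(x))=|x'|-x_n\ge0$ on $S$, so $0$ is Benson properly efficient. At $x=(0,\dots,0,t)$ with small $t>0$, we have $f(0)-f(x)=te$ and $r(x)=t^2$. Thus $(e,0)\in\operatorname{cl\,cone}(\mathcal E_0)$, and $0$ is not part of any saddle-point.

## 4 Generalized Saddle-Points under Perturbations of the Right-Hand Side

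Under $(U_q)$, the results of Section 3 apply to all the maps $g-b$ with $|b|$ small, with the same constants. For $q\ge1$, Lemma 3.3 with $i=0$ gives
$$d(x,S_b)\le K\sqrt{r_b(x)}\quad\text{whenever }|b|<t_0,\ x\in X,\ r_b(x)\le\tau_0.\tag{4.1}$$
In particular, $S_b\ne\emptyset$ for small $b$.

For the converse statements, we use a path of right-hand sides. Let $t=r_b(x_0)>0$, and let $\nu$ be the unit vector with $g(x_0)-b-t\nu\in D$. Put $b(\tau)=b+(t-\tau)\nu$ for $0\le\tau\le t$. Then
$$x_0\in S_{b(0)},\qquad r_b(x)-r_b(x_0)\le-\tau\quad\text{for all }x\in S_{b(\tau)}.\tag{4.2}$$

The feasible set is *inner semicontinuous* at $b$ if $d(x,S_{b'})\to0$ as $b'\to b$, for each $x\in S_b$. By Lemma 2.2, the local minimizers in the next theorem are precisely the local Benson properly efficient solutions of the problems $(P_b)$ with $f\in\mathcal F$.

**Theorem 4.1.** *The following statements are equivalent.*

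(i) *The tangential index condition $(T_\ell)$ holds.*

(ii) *There are $\beta,\delta>0$ such that, for every $|b|<\delta$, the feasible set is inner semicontinuous at $b$, and $(\bar x,\beta)$ is a local saddle-point of $L_b$ whenever $h\in\mathcal G$ and $\bar x$ is a local minimizer of $h$ on $S_b$.*

*Proof.* (i)⇒(ii). Inner semicontinuity follows from (4.1). Let $\bar x$ minimize $h$ on $S_b\cap B$, where $B\subset\{r_b<t_0\}$ is a closed ball centered at $\bar x$. Choose a $C^2$ function $\chi\ge0$ that vanishes near $\bar x$, is positive on $\partial B$, and has first and second derivatives of norm at most $1$. Put
$$F=h+\chi+\tfrac4c\,r_b+Nr_b^2.$$
By compactness, $F>h(\bar x)$ on $\partial B$ for large $N$. Fix such an $N$. We claim that $F\ge h(\bar x)$ on $B$.

Suppose not. Replace $h$ by a close approximation $\tilde h$ from Lemma 2.3(i), and subtract a small linear function $\langle\zeta,\cdot\rangle$ with $|\zeta|<1$. The resulting function attains its minimum over $B$ at an infeasible interior point $x$. Apply Lemma 2.6 to the gradient of $\tilde h+\chi+\frac4cr_b+Nr_b^2$ on $\operatorname{int}B\setminus S_b$. It allows us to choose $\zeta$ so that $x\in R_b$.

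Let $\beta'=4/c+2Nr_b(x)$. The first-order condition gives $\beta'|\nabla r_b(x)|\le3$, so $|\nabla r_b(x)|<c$. The second-order condition gives
$$\nabla^2\tilde h+\nabla^2\chi+\beta'\nabla^2r_b+2N\,\nabla r_b\nabla r_b^T\succeq0\quad\text{at }x.$$
The $\ell$-dimensional subspace given by $(T_\ell)$ shares a unit vector with the subspace of Lemma 2.3(i). On this vector, the form above is at most $2-\beta'c<0$. This contradiction proves the claim.

Near $\bar x$ we have $\chi=0$ and $Nr_b\le1$. Hence (ii) holds with $\beta=1+4/c$.

(ii)⇒(i). Suppose that $(T_\ell)$ fails. Take $c<\gamma/(2\beta)$ and $t_0<\delta/2$. Choose $b$ and $x_0$ satisfying (2.4) for which the required subspace does not exist. Put $\xi=\nabla r_b(x_0)$ and $H=\nabla^2r_b(x_0)$. There is an orthogonal splitting $\xi^\perp=W\oplus W_1$ such that $\dim W_1\le\ell-1$ and $H(w,w)\ge-c|w|^2$ on $W$.

Let $A$ be the orthogonal projection onto $W_1$, and let $M=\gamma/c>2\beta$. Define
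$$h(x_0+w)=-M\langle\xi,w\rangle+\gamma|Aw|+\gamma|w|^2,\qquad\Delta(w)=r_b(x_0+w)-r_b(x_0).$$
By Lemma 2.3(ii), $h\in\mathcal G$. Young's inequality gives a constant $c_1$ such that
$$\tfrac M2H(w,w)\ge-\tfrac58\gamma|w|^2-c_1\big(|Aw|^2+\langle\xi,w\rangle^2\big)\quad\text{for all }w.$$
Since $\langle\xi,w\rangle=\Delta(w)+O(|w|^2)$, Taylor's formula yields
$$h(x_0+w)+M\Delta(w)\ge\tfrac\gamma4|w|^2-2c_1\Delta(w)^2$$
for small $w$. Take a small closed ball $B\subset\operatorname{int}X$ about $x_0$ on which this holds and $2c_1|\Delta|\le M/2$. By (4.2),
$$h(x)\ge\tfrac M2\tau+\tfrac\gamma4|x-x_0|^2\quad\text{for }x\in S_{b(\tau)}\cap B.\tag{4.3}$$

Let $v(\tau)$ be the minimum of $h$ on $S_{b(\tau)}\cap B$. Then $v(0)=0$, and inner semicontinuity gives $v(\tau)\to0$ as $\tau\downarrow0$. By (4.3), there is $\tau_1>0$ such that, for $\tau\le\tau_1$, minimizers exist and lie in $\operatorname{int}B$. Inner semicontinuity then shows that $v$ is upper semicontinuous on $[0,\tau_1]$.

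Let $\tau$ be the least maximizer of $v(\tau)-\beta\tau$ on this interval. It is positive, by (4.3) and $M>2\beta$. Take $\tau_j\uparrow\tau$ and corresponding minimizers $x_j$, and pass to a subsequence with $x_j\to\bar x$. Since $r_{b(\tau)}(x_j)\le\tau-\tau_j$,
$$L_{b(\tau)}(x_j,\beta)\le v(\tau_j)+\beta(\tau-\tau_j)<v(\tau).$$
It follows that $\bar x\in S_{b(\tau)}\cap B$ and $h(\bar x)=v(\tau)$. So $\bar x$ lies in $\operatorname{int}B$ and is a local minimizer of $h$ on $S_{b(\tau)}$. The last display shows that $(\bar x,\beta)$ is not a local saddle-point, contrary to (ii). □

We next consider global solutions and the *upper images* $f(S_b)+C$.

**Theorem 4.2.** *The following statements are equivalent.*

(i) *There are $\beta,\delta>0$ such that, for $|b|<\delta$, the set $S_b$ is nonempty, and $(\bar x,\beta)$ is a saddle-point of $L_b$ whenever $h\in\mathcal G$ and $\bar x$ minimizes $h$ on $S_b$.*

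(ii) *There are $\kappa,\delta>0$ such that, for all $f\in\mathcal F$ and $|b|,|b'|<\delta$,*
$$f(S_{b'})+C\subset f(S_b)+C-\kappa|b-b'|e.$$

*Moreover, $(U_\ell)$ implies these statements, and they imply $(T_{\ell-1})$.*

*Proof.* Statement (i) says that $S_b\ne\emptyset$ and
$$\min_{S_b}h\le h(x)+\beta r_b(x)\quad\text{for all }h\in\mathcal G,\ x\in X,\ |b|<\delta.\tag{4.4}$$
Assume this, and let $x\in S_{b'}$. Apply (4.4) with $p=f(x)$ and the sets $\Theta_j$ from the proof of Lemma 2.2. Letting $j\to\infty$ gives $y\in S_b$ with $\langle\theta,f(y)-f(x)\rangle\le\beta|b-b'|$ for all $\theta\in\Theta_0$. This is (ii), with $\kappa=\beta$.

Conversely, (ii) implies $S_b\ne\emptyset$. Let $|b|<\delta/2$. If $r_b(x)<\delta/2$, then $x\in S_{b'}$ for some $b'$ with $|b-b'|=r_b(x)$. Hence $\min_{S_b}h\le h(x)+\kappa r_b(x)$. For the other points $x$, the inequality in (4.4) holds once $\beta\ge2\operatorname{diam}X/\delta$. This proves (i).

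Under $(U_\ell)$, statement (i) follows from (4.1) and Theorem 3.4 with $k=0$, as in Corollary 3.5.

Finally, assume (4.4). Condition $(T_0)$ is vacuous, so let $\ell\ge2$ and suppose that $(T_{\ell-1})$ fails. Take $c<\gamma/(2\beta)$ and $t_0<\delta/2$, and choose $b,x_0,\xi,H$ as in the preceding proof. Now $H(w,w)\ge-c|w|^2$ on a subspace $W\subset\xi^\perp$ whose codimension in $\mathbb R^n$ is at most $\ell-1$. Let $A$ be the orthogonal projection onto $W^\perp$.

Apply (4.4) at $x_0$, with the right-hand side $b(\tau)$ and $h(x_0+w)=\gamma|Aw|+\gamma|w|^2$. We obtain $x_0+w\in S_{b(\tau)}$ with $|Aw|+|w|^2\le\beta\tau/\gamma$. Since $\langle\xi,w\rangle=\langle\xi,Aw\rangle$, (4.2) gives, as $\tau\downarrow0$,
$$-\tau\ge\langle\xi,w\rangle+\tfrac12H(w,w)+o(\tau)\ge-\frac{3c\beta}{2\gamma}\tau+o(\tau).$$
This contradicts the choice of $c$. □

The saddle-point properties above make no reference to topology, yet they control it.

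**Corollary 4.3.** *Assume $(U_q)$ with $q\ge2$. For all small $b$, the path components of $S_b$ correspond bijectively to those of $S$, and corresponding components have isomorphic homotopy groups in degrees at most $q-2$.*

*In particular, this holds with $q=\ell$ under Theorem 4.1(ii) when $\ell\ge2$. It holds with $q=\ell-1$ under the statements of Theorem 4.2 when $\ell\ge3$.*

*Proof.* Call a map an equivalence if it induces bijections on $\pi_i$ for $i\le q-2$, at all base points. Put $U_b^\tau=\{r_b<\tau\}$. Apply Theorem 3.4 with one objective, $h=0$ and $k=q-1$. It shows that $S_b\subset U_b^\tau$ is an equivalence for all small $\tau$, uniformly in small $b$. For $|b|<\tau$,
$$U_0^\tau\subset U_b^{2\tau}\subset U_0^{3\tau}\subset U_b^{4\tau}.$$
Both composites of two consecutive inclusions are equivalences, so the middle inclusion is one too. Hence $S_b\subset U_0^{3\tau}$ and $S\subset U_0^{3\tau}$ are equivalences. The last assertions follow from $(T_q)\Rightarrow(U_q)$. □

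The next result gives a sufficient condition that involves only feasible points. For $q=1$ and $D=\{0\}$, its hypothesis is the second-order openness condition of [2].

**Proposition 4.4.** *Let $g$ be of class $C^2$ and $q\ge1$. Suppose that, for every $x\in S$ and every unit normal $\nu$ to $D$ at $g(x)$ with $g'(x)^T\nu=0$, the form $\langle\nu,g''(x)(w,w)\rangle$ has at least $m-\operatorname{rank}g'(x)+q-1$ negative eigenvalues on $\ker g'(x)$. Then $(U_q)$ holds.*

*Proof.* Otherwise there are $b_j\to0$ and $x_j\in R_{b_j}$ with $r_{b_j}(x_j)\to0$ and $\nabla r_{b_j}(x_j)\to0$, such that $\nabla^2r_{b_j}(x_j)(w,w)\ge-|w|^2/j$ on a subspace of codimension at most $q-1$.

Let $y_j$ be the projection of $g(x_j)-b_j$ on $D$, and let $\nu_j$ be the corresponding unit normal. We have $r_{b_j}\le|g-b_j-y_j|$, with equality at $x_j$. Therefore
$$\nabla^2r_{b_j}(x_j)(w,w)\le\langle\nu_j,g''(x_j)(w,w)\rangle\quad\text{whenever }g'(x_j)w\in\mathbb R\nu_j.$$

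Pass to the limit along a subsequence. We obtain $x$ and $\nu$ as in the statement, and a subspace of codimension at most $q+m-2$ on which $\langle\nu,g''(x)(w,w)\rangle\ge0$ and $g'(x)w\in\mathbb R\nu$. Since $g'(x)^T\nu=0$, this subspace lies in $\ker g'(x)$. So the form has at most $m-\operatorname{rank}g'(x)+q-2$ negative eigenvalues on the kernel, a contradiction. □

**Example 4.1.** Neither of the last two implications of Theorem 4.2 can be reversed. The constraint $-|x|^2\ge0$ satisfies the vacuous condition $(T_0)$, but $S_b=\emptyset$ for $b>0$.

For the other implication, let $G(x)=|x|^2-|x|^4$ on the ball of radius $2$ in $\mathbb R^\ell$. By Proposition 4.4, the constraint $G\ge0$ satisfies $(U_\ell)$. The product system $g(x_1,x_2)=(G(x_1),G(x_2))\in\mathbb R^2_+$ therefore satisfies Theorem 4.2(ii), as one sees by changing one block at a time.

Now fix a unit vector $z\in\mathbb R^\ell$. Take $x=(\varepsilon z,0)$ and $b=g(x)+\varepsilon^5(\sqrt{1-\varepsilon^2},\varepsilon)$. Near $x$ we have $r_b=|b-g|$, and $\nabla r_b(x)=O(\varepsilon)$. For $w=(sz,w_2)$ and small $\varepsilon>0$,
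$$\nabla^2r_b(x)(w,w)\ge\Big(\frac{(2-4\varepsilon^2)^2}{\varepsilon}-2\Big)s^2-2\varepsilon|w_2|^2\ge-2\varepsilon|w|^2.$$
These vectors form a subspace of codimension $\ell-1$. Hence the product system violates $(U_\ell)$.

Our last example shows that the theorems reach well beyond Proposition 4.4.

**Example 4.2.** Consider a conic problem in the factorized form of Burer and Monteiro [6]:
$$g(Y)=\mathcal A(YY^T)-d\in D,\qquad Y\in\mathbb R^{N\times J},$$
where $\mathcal A$ is linear. Suppose that the feasible set is bounded, and let $X$ be a large ball. Suppose also that the unfactorized system satisfies Slater's condition
$$0\in\operatorname{int}\big(\{\mathcal AZ-d:Z\succeq0\}-D\big).$$
We show that $(T_\ell)$ holds whenever $J\ge N+\ell$, for every $m$ and every $D$.

By Slater's condition, there are $\eta,R>0$ such that each unit vector $\nu\in-D^*$ admits $Z\succeq0$ with $\operatorname{tr}Z\le R$ and $\langle\nu,\mathcal AZ-d\rangle\le-\eta$. At $Y\in R_b$, let $\nu$ be the unit normal and $G=\mathcal A^*\nu$. Then $\nabla r_b(Y)=2GY$ and $\langle\nu,g(Y)\rangle\ge-|b|$. Therefore
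$$\langle G,Z\rangle\le\tfrac12\langle\nabla r_b(Y),Y\rangle-\eta+|b|.$$
If $|b|$ and $|\nabla r_b(Y)|$ are small, there is thus a unit vector $v$ with $v^TGv\le-\eta/(2R)$.

As in the rank-deficiency argument of [6], consider $E=\{vz^T:Yz=0\}$. It has dimension at least $\ell$, and
$$r_b(Y+svz^T)=r_b(Y)+s^2|z|^2\,v^TGv+o(s^2).$$
So $E\perp\nabla r_b(Y)$, and $\nabla^2r_b(Y)\preceq-(\eta/R)I$ on $E$. This proves $(T_\ell)$.

For instance, the system $UV^T=0$, $|U|^2+|V|^2\le1$, with $U,V\in\mathbb R^{P\times J}$, satisfies $(T_\ell)$ once $J\ge2P+\ell$. It has no linear error bound at the origin. Proposition 4.4 would require $J\ge P^2$ even for $q=1$.

## 5 Conclusions

For smooth problems with an arbitrary closed convex constraint cone, the saddle-point theory of Benson proper efficiency is governed by the negative curvature of the constraint violation. Each objective uses one direction of negative curvature, and each remaining direction gives one more degree of connectivity between the Lagrangian and the constrained problem. Theorems 3.4 and 4.1 are exact characterizations, which reduce to the linear error bound and to Robinson's condition when $\ell>n$. Our necessary conditions concern multipliers that are uniform over normalized objectives, and make no claim about a single fixed objective. For the global criterion, the index determines the admissible number of objectives up to one, and Example 4.1 shows that neither of the two bounds is exact in general.
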